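\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Linear Quadratic Extended Mean Field Games with Simple Critical Times:\\ Index Formula, Lower Bounds and Counterexamples}
\author{Claude}
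\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unique existence theorems of Bensoussan, Li and Yam for linear quadratic extended mean field games use the inverse of one matrix, which determines the mean control at each instant. We study how far such results extend when this matrix becomes singular at isolated times. We assume $C^2$ coefficients and a running cost that is strictly convex in the player's own state and control. We also assume that the determinant has only simple interior zeros, at which two generic non-degeneracy conditions hold. Each zero carries an explicit exponent $\kappa$, produced by the cross term of state and control. We first prove that the equilibrium problem has index equal to the number of zeros with $\kappa>1/2$ minus the number of the other zeros. Next, suppose that no equilibrium exists and no exponent equals $\pm1/2$. Then either there is no $\eps$-equilibrium for small $\eps$, or the least control energy of an $\eps$-equilibrium has the exact order $\eps^{-(1-2\kappa)/(1+2\kappa)}$ for one of the exponents in $(-1/2,1/2)$. Every positive power of $1/\eps$ occurs. Finally, under non-degenerate noise, a single zero rules out unique solvability of the finite game: for almost all terminal weights and every $N\ge2$, the set of open-loop Nash equilibria is empty or infinite dimensional. The mean field game can nevertheless be well posed, stably under perturbations. In one such scalar example the finite game never has an equilibrium. In another, the terminal empirical mean of exact Nash equilibria can converge to any law that has the mean field value as its mean and finite variance.
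\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games, introduced in \cite{LL,HMC}, describe the equilibria of large populations of small players. In an \emph{extended} mean field game (EMFG for short; see \cite{GV}), the players interact through their controls as well as their states. A static problem must then be solved at each instant, because the distribution of the controls has to be a best response to itself. The well-posedness theory relies on this problem having a unique and stable solution. For instance, \cite{CL} obtains this from monotonicity and \cite{Ko} from a contraction condition. \cite{LMWZ} allows non-monotone data in a scalar linear quadratic model, but keeps a non-degeneracy condition on the static problem. The recent global results on master equations in \cite{JM,LLMS} assume monotonicity. \cite{Dj} does without such conditions by using measure-valued equilibria, under boundedness assumptions that exclude linear quadratic models.

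Bensoussan, Li and Yam \cite{BLY}, extending \cite{BSYY}, consider the linear quadratic EMFG in any dimension, with cross terms between the state, the control and both mean fields. There the static problem is a linear equation with matrix
\[
\cP_t=P_t+\bar P_t(I-R_t).
\]
Here $P$ is the cost of acting, and $\bar P$ is the cost of departing from $R$ times the average action. Their forward-backward system contains $\cP_t^{-1}$. So do their conditions for unique existence, even on a short horizon, and the constants in their $\eps$-Nash estimate. Invertibility does not follow from convexity, which concerns $P+\bar P$. Nor can it always be restored by a small perturbation: if the incentive $R_t$ to imitate others varies continuously and $\det\cP_t$ changes sign, a singular time is unavoidable.

We call the zeros of $\det\cP_t$ \emph{critical times}, and ask which conclusions of \cite{BLY} survive them. We take $C^2$ coefficients and strictly convex individual problems, and we assume that the critical times are simple, interior and non-degenerate; see (A1) and (A2) below. Each critical time has an exponent $\kappa$, given by \eqref{eq:kappa}, which vanishes if there is no cross term. Under these assumptions we prove the following.

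First, Theorem \ref{thm:index} gives an index formula. A critical time with $\kappa>1/2$ adds one degree of freedom, and any other critical time imposes one constraint. Unique solvability for all initial means and affine terms requires the two kinds to be equally numerous. It therefore fails on open sets of coefficients, whereas the counterexample in \cite[Section 3.4]{BLY} occurs at an isolated horizon.

Second, Theorem \ref{thm:energy} determines what approximate equilibria cost when no exact one exists, provided no exponent equals $\pm1/2$. Either they do not exist below a fixed accuracy, or their least energy is of exact order $\eps^{-(1-2\kappa)/(1+2\kappa)}$ for some exponent with $|\kappa|<1/2$. If the dynamics contain no mean field term, the lower bounds also hold for all open-loop $\eps$-Nash equilibria of the $N$-player game, uniformly in $N$.

Third, invertibility is not necessary for the EMFG to be well posed, but it is necessary for the finite game with non-degenerate noise. By Theorem \ref{thm:nash}, if there is a critical time then, for almost all terminal weights and every $N\ge2$, the set of open-loop Nash equilibria is empty or infinite dimensional. Theorem \ref{thm:two} realizes both cases in explicit scalar games whose EMFG is well posed.

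To our knowledge, these are the first results on EMFGs across such times. The local analysis uses classical methods for singular differential equations, and Appendix \ref{app:comp} credits these and other earlier ideas. We do not treat multiple zeros of $\det\cP$, a matrix $\cP$ that is singular on an interval, or closed-loop equilibria.

Section \ref{sec:form} states the two games and reduces the EMFG to a differential-algebraic system. Section \ref{sec:index} proves the index formula, Section \ref{sec:approx} treats approximate equilibria, and Section \ref{sec:nash} treats the finite game. The appendices contain the deferred proofs and a comparison with earlier work.

\section{Problem Formulation}\label{sec:form}

\subsection{Stochastic Differential Game for $N$ Players}

Let $W^1,\dots,W^N$ be independent $n$-dimensional Brownian motions. Let $x_0^1,\dots,x_0^N$ be i.i.d., square-integrable and independent of them, and let $(\cF_t)$ be the completed filtration that all of these generate. Player $i$ chooses $v^i\in L^2_{\cF}(0,T;\R^m)$. Put
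\[
h:=\frac1{N-1},\qquad z^i:=h\sum_{j\ne i}y^j,\qquad w^i:=h\sum_{j\ne i}v^j .
\]
Omitting the time argument, the state and the cost of player $i$ are
\begin{align}
dy^i&=(Ay^i+Bv^i+\bar Az^i+\bar Bw^i+b)\,dt+\sigma\,dW^i,\qquad y^i_0=x^i_0,\label{eq:state}\\
\mathcal J^i(v^i,v^{-i})&=\E\Big[\int_0^Tf(y^i,v^i,z^i,w^i)\,dt+\Phi(y^i_T,z^i_T)\Big],\label{eq:cost}
\end{align}
where
\begin{align*}
f(y,v,z,w)&=\tfrac12\big[y^\top Qy+v^\top Pv+(y-Sz)^\top\bar Q(y-Sz)+(v-Rw)^\top\bar P(v-Rw)\big]\\
&\quad+(y-\bar Sz)^\top L(v-\bar Rw)+q^\top y+\tilde q^\top z,\\
\Phi(y,z)&=\tfrac12\big[y^\top Gy+(y-\Theta z)^\top\bar G(y-\Theta z)\big].
\end{align*}
We call $(b,q,\tilde q)$ the \emph{affine terms} and $(G,\bar G,\Theta)$ the \emph{terminal weights}. With zero affine terms this is the model of \cite{BLY}, where $L,G,\bar G,\Theta$ are written $N,Q_T,\bar Q_T,S_T$. We always assume:

\medskip\noindent\textbf{(A1)} The functions $\sigma,b,q,\tilde q$ are continuous, the other running coefficients are $C^2$, and all are deterministic. The matrices $Q,\bar Q,P,\bar P,G,\bar G$ are symmetric and non-negative definite, and
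$\begin{pmatrix}Q+\bar Q&L\\L^\top&P+\bar P\end{pmatrix}$ is positive definite on $[0,T]$.
\medskip

\begin{problem}\label{prob:N}
Given $\eps\ge0$, find an (open-loop) \emph{$\eps$-Nash equilibrium}: controls such that $\mathcal J^i(v^i,v^{-i})\le\mathcal J^i(v,v^{-i})+\eps$ for all $i$ and all $v\in L^2_\cF$. For $\eps=0$ this is a \emph{Nash equilibrium}.
\end{problem}

For any controls, let $(p^i,\tilde p^i)$ solve the linear backward equations
\begin{align*}
-dp^i&=\big[A^\top p^i+h\bar A^\top\tilde p^i+Qy^i+\bar Q(y^i-Sz^i)+L(v^i-\bar Rw^i)+q\big]dt-d\mathcal M^i,\\
-d\tilde p^i&=\big[\bar A^\top p^i+(A+(1-h)\bar A)^\top\tilde p^i-S^\top\bar Q(y^i-Sz^i)-\bar S^\top L(v^i-\bar Rw^i)+\tilde q\big]dt-d\tilde{\mathcal M}^i,\\
p^i_T&=Gy^i_T+\bar G(y^i_T-\Theta z^i_T),\qquad\tilde p^i_T=-\Theta^\top\bar G(y^i_T-\Theta z^i_T),
\end{align*}
with square-integrable martingales $\mathcal M^i,\tilde{\mathcal M}^i$.

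\begin{lemma}\label{lem:foc}
The gradient of $\mathcal J^i$ with respect to $v^i$ is
\begin{equation}\label{eq:grad}
\nabla^i=(P+\bar P)v^i-\bar PRw^i+L^\top(y^i-\bar Sz^i)+B^\top p^i+h\bar B^\top\tilde p^i .
\end{equation}
Every Nash equilibrium satisfies $\nabla^1=\dots=\nabla^N=0$. The converse holds if $\bar A=\bar B=0$, and also if at least one Nash equilibrium exists.
\end{lemma}

See Appendix \ref{app:A} for the proof.

\subsection{Extended Mean Field Game}

For deterministic $(z,w)$, let $J^{z,w}(v)$ be the cost \eqref{eq:cost} of one player with $(z^i,w^i)$ replaced by $(z,w)$, both there and in \eqref{eq:state}. The control $v$ is square-integrable and adapted to that player's own initial state $x_0$ and Brownian motion. Put $\xi^0:=\E[x_0]$.

\begin{problem}\label{prob:mfg}
Given $\eps\ge0$, find an \emph{$\eps$-equilibrium}: a control $v$ with $J^{z,w}(v)\le\inf J^{z,w}+\eps$, where
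\[
w=\E[v],\qquad z'=(A+\bar A)z+(B+\bar B)w+b,\qquad z_0=\xi^0 .
\]
For $\eps=0$ this is a \emph{mean field equilibrium}. The EMFG is \emph{well posed} if it has exactly one equilibrium for every initial law and all affine terms.
\end{problem}

Write
\[
\cP:=P+\bar P(I-R),\quad\cQ:=Q+\bar Q(I-S),\quad\cR:=L(I-\bar R),\quad\cS:=L^\top(I-\bar S).
\]
For $u=(\xi,\eta)$ and $\upsilon$, consider the system
\begin{gather}
u'=Mu+D\upsilon+g,\qquad\cP\upsilon+Cu=0,\label{eq:dae}\\
\xi_0=\xi^0,\qquad\eta_T=\Gamma\xi_T,\label{eq:bc}
\end{gather}
where $\Gamma=G+\bar G(I-\Theta)$ and
\[
M=\begin{pmatrix}A+\bar A&0\\-\cQ&-A^\top\end{pmatrix},\quad
D=\begin{pmatrix}B+\bar B\\-\cR\end{pmatrix},\quad
C=\begin{pmatrix}\cS&B^\top\end{pmatrix},\quad
g=\begin{pmatrix}b\\-q\end{pmatrix}.
\]
In a solution on $[0,T]$, $u$ is absolutely continuous and $\upsilon\in L^2$. The \emph{data} are $(\xi^0,g)$, with $g$ continuous. If $\cP$ is invertible and $g=0$, eliminating $\upsilon$ gives system (2.2.14) of \cite{BLY}.

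Since $M$ is block triangular, each $\upsilon\in L^2$ determines a unique $u[\upsilon]$ satisfying \eqref{eq:bc} and the first equation in \eqref{eq:dae}. Its \emph{residual} is $r[\upsilon]:=\cP\upsilon+Cu[\upsilon]$. We write $\|\cdot\|_p$ for $L^p$ norms in time, and $K$ for constants that may change from line to line.

\begin{theorem}\label{thm:reduce}
Under (A1) there are a control $v^\circ$ with mean zero and a constant $K$ such that:
\begin{enumerate}
\item every $\eps$-equilibrium $v$ satisfies $\|r[\E v]\|_2^2\le K\eps$;
\item for deterministic $\upsilon\in L^2$, the control $\upsilon+v^\circ$ is a $K\|r[\upsilon]\|_2^2$-equilibrium;
\item the equilibria are exactly the controls $\upsilon+v^\circ$ with $(u,\upsilon)$ solving \eqref{eq:dae}--\eqref{eq:bc}.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:A}, is the maximum principle argument of \cite[Section 2.2]{BLY}, stopped before $\cP$ is inverted.

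\subsection{Critical Times and Their Exponents}

Let $\tau$ be a simple zero of $\det\cP$. Since $(\det\cP)'=\operatorname{tr}(\cP'\operatorname{adj}\cP)$, the matrix $\cP_\tau$ has rank $m-1$. Its adjugate is a non-zero multiple of $e\ell^\top$, where $\cP_\tau e=0$ and $\ell^\top\cP_\tau=0$, and $\ell^\top\cP'_\tau e\ne0$. We normalize $\ell^\top\cP'_\tau e=1$. As $\cP$ is $C^2$, Cramer's rule gives
\begin{equation}\label{eq:inv}
\cP_t^{-1}=\frac{e\ell^\top}{t-\tau}+O(1).
\end{equation}
Our second standing assumption is:

\medskip\noindent\textbf{(A2)} The zeros of $\det\cP$ in $[0,T]$ are $0<\tau_1<\dots<\tau_k<T$, with $k\ge0$, and they are simple. Their null vectors satisfy $B_{\tau_j}\ell_j\ne0$ and $(B+\bar B)_{\tau_j}e_j\ne0$.
\medskip

\begin{definition}
The \emph{exponent} of $\tau_j$ is
\begin{equation}\label{eq:kappa}
\kappa_j:=\ell_j^\top\big[B^\top L(I-\bar R)-L^\top(I-\bar S)(B+\bar B)\big]_{t=\tau_j}\,e_j .
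\end{equation}
Put $\chi(\kappa):=1$ for $\kappa>1/2$ and $\chi(\kappa):=-1$ for $\kappa\le1/2$. The \emph{index} is $\iota:=\sum_{j=1}^k\chi(\kappa_j)$.
\end{definition}

\begin{remark}
The last two conditions in (A2) hold if $B$ and $B+\bar B$ are invertible. Among coefficients satisfying (A1), condition (A2) is open and dense in the $C^2$ topology. For density, first make $\bar P$ invertible. Then use $R$ to add a small constant matrix to $\cP$, chosen by Sard's theorem so that the path is transverse to the matrices of each rank and invertible at $0$ and $T$. Finally perturb $B$ and $\bar B$.
\end{remark}

\section{Unique Existence of the Solution for \eqref{eq:dae}--\eqref{eq:bc}}\label{sec:index}

The lemmas of this section apply to any system \eqref{eq:dae}--\eqref{eq:bc} with $u=(\xi,\eta)\in\R^n\times\R^{d-n}$, provided $M,D,C,\cP$ are $C^2$, the zeros of $\det\cP$ are simple and interior, and
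\[
a_j:=-D_{\tau_j}e_j\ne0,\qquad c_j:=C_{\tau_j}^\top\ell_j\ne0 .
\]
The exponents of such a system are $\kappa_j:=c_j^\top a_j$. For the EMFG, $d=2n$, these conditions follow from (A2), and the exponents are \eqref{eq:kappa}.

\subsection{Near a Critical Time}

Fix a critical time $\tau$, drop the subscript $j$, and use $s=t-\tau$ as the time variable. By \eqref{eq:inv}, the matrix $Z:=-\cP^{-1}C+ec^\top/s$ is bounded near $s=0$. For small $s\ne0$, system \eqref{eq:dae} reads
\begin{equation}\label{eq:local}
\upsilon=-\frac{\omega}{s}\,e+Zu,\qquad u'=\frac{\omega}{s}\,a+Fu+g,\qquad\omega:=c^\top u,
\end{equation}
where $F:=M+DZ-(D-D_\tau)ec^\top/s$ is bounded. In particular
\begin{equation}\label{eq:omega}
\omega'=\frac\kappa s\,\omega+c^\top(Fu+g).
\end{equation}
On each side of $\tau$, the solutions form an affine space of dimension $d$. We say that one has \emph{finite energy} if $\upsilon$ is square-integrable up to $\tau$. Let $\Pi$ be the orthogonal projection onto $a^\perp$.

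\begin{lemma}\label{lem:local}
On either side of $\tau$ the following hold.
\begin{enumerate}
\item Every finite energy solution has a limit in $c^\perp$ at $\tau$, and every point of $c^\perp$ is such a limit.
\item If $\kappa>1/2$, every solution has finite energy.
\item If $\kappa\le1/2$, a finite energy solution is determined by its limit, and $u$ is Lipschitz up to $\tau$.
\item If $|\kappa|<1/2$, every solution satisfies $\omega=O(|s|^\kappa)$ and $u=O(|s|^{\kappa-1/2})$. Moreover, $\Pi u$ has a limit at $\tau$, from which it differs by $O(|s|^{\kappa+1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $s$ by $-s$ in the equation for $u$ preserves $a$ and $c$, so we work on $(0,\delta]$ with $\delta$ small. If $\kappa\le1/2$, put $s_*=0$ and $\beta=0$. If $\kappa>1/2$, put $s_*=\delta$, take any $\beta\in\R$, and fix $\gamma$ with $1/2<\gamma<\min(\kappa,1)$. For continuous $u$ on $[0,\delta]$ define
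\begin{equation}\label{eq:Omega}
\Omega[u](s):=\beta s^\kappa+\int_{s_*}^s(s/\theta)^\kappa\,c^\top(Fu+g)(\theta)\,d\theta .
\end{equation}
The integral is bounded by $Ks(\|u\|_\infty+\|g\|_\infty)$ in the first case. In the second it is bounded by $Ks^\gamma\delta^{1-\gamma}(\|u\|_\infty+\|g\|_\infty)$. Hence, for $u_*\in c^\perp$, the map
\[
u\longmapsto u_*+\int_0^s\Big(\frac{\Omega[u](\theta)}{\theta}\,a+Fu+g\Big)d\theta
\]
has Lipschitz constant at most $K\delta$ in the uniform norm, and has a unique fixed point. At the fixed point, $c^\top u$ and $\Omega[u]$ vanish at $0$ and have the same derivative, so they agree. Thus $u$ solves \eqref{eq:local}. It has finite energy because $\Omega[u]/s$ is $O(1)$ or $O(s^{\gamma-1})$.

Conversely, a finite energy solution solves $u'=Mu+D\upsilon+g$ with $\upsilon\in L^2$, so $u$ is continuous up to $0$. By \eqref{eq:local}, $\omega/s\in L^2$, which forces $\omega(0)=0$. This proves 1.

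If $\kappa>1/2$, the affine map $(u_*,\beta)\mapsto u$ is injective, since $u_*=u(0)$ and $\beta=\delta^{-\kappa}\omega(\delta)$. Its domain has dimension $d$, so it reaches every solution. This proves 2.

If $\kappa\le1/2$ and $u$ has finite energy, then \eqref{eq:omega} shows that $\omega-\Omega[u]$ is a multiple of $s^\kappa$. The multiple is zero because $s^{\kappa-1}\notin L^2$. So $u$ is the fixed point with $u_*=u(0)$, and $u'$ is bounded. This proves 3.

For 4, let $Y(s):=\sup_{s\le\theta\le\delta}\theta^{1/2-\kappa}|u(\theta)|$. Integrating \eqref{eq:omega} from $\delta$ gives
\[
|\omega(s)|\le s^\kappa\big(K_\delta+K\delta^{1/2}Y(s)\big),
\]
where $K_\delta$ may depend on $\delta$ and on the solution, but $K$ does not. Now integrate the equation for $u$ from $\delta$, and use $s^{1/2-\kappa}\int_s^\delta\theta^{\kappa-1}d\theta\le2\delta^{1/2}$. This gives $Y(s)\le K_\delta+K\delta Y(s)$. For small $\delta$ the function $Y$ is therefore bounded, which yields both bounds. Finally, $(\Pi u)'=\Pi(Fu+g)=O(s^{\kappa-1/2})$.
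\end{proof}

\begin{definition}
A solution on the left of $\tau$ and one on the right \emph{match exactly} if both have finite energy and their limits agree. If $|\kappa|<1/2$, they \emph{match in the relaxed sense} if the two limits of $\Pi u$ agree.
\end{definition}

By Lemma \ref{lem:local}, the exactly matching pairs form a non-empty affine space of dimension $d+\chi(\kappa)$. Indeed, the common limit has $d-1$ parameters, and for $\kappa>1/2$ each side has one more.

\subsection{An Index Formula over the Whole Horizon}

\begin{lemma}\label{lem:index}
Let $\mathcal K$ be the space of solutions of \eqref{eq:dae}--\eqref{eq:bc} with zero data, and let $\mathcal D$ be the space of data for which a solution exists. Then $\dim\mathcal K$ and $\operatorname{codim}\mathcal D$ are finite, and
\[
\dim\mathcal K-\operatorname{codim}\mathcal D=\sum_{j=1}^k\chi(\kappa_j).
\]
\end{lemma}

\begin{proof}
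Remove small intervals $(\tau_j-\delta_0,\tau_j+\delta_0)$ from $[0,T]$. This leaves closed intervals $I_0,\dots,I_k$, on which \eqref{eq:dae} is a regular linear differential equation. Record the values of $u$ at their end points as a vector in $\mathcal X:=\R^{2d(k+1)}$.

Let $\cU\subset\mathcal X$ consist of the vectors that come from solutions on $I_0,\dots,I_k$. Let $\cV\subset\mathcal X$ consist of the vectors that satisfy \eqref{eq:bc} and whose entries at $\tau_j\pm\delta_0$ generate an exactly matching pair, for each $j$. Both are non-empty affine spaces, and solutions on $[0,T]$ correspond bijectively to points of $\cU\cap\cV$. Their linear parts satisfy
\[
\dim\cU_0=d(k+1),\qquad\dim\cV_0=(d-n)+n+\sum_j\big(d+\chi(\kappa_j)\big).
\]
Consequently
\[
\dim(\cU_0\cap\cV_0)-\operatorname{codim}(\cU_0+\cV_0)=\dim\cU_0+\dim\cV_0-\dim\mathcal X=\sum_j\chi(\kappa_j).
\]

The set $\cU-\cV$ is a point of $\mathcal X/(\cU_0+\cV_0)$. It depends linearly on the data, and it vanishes exactly on $\mathcal D$. It remains to see that this linear map is onto. Given a vector in $\mathcal X$, choose on each $I_i$ a $C^1$ function with these end values which solves the homogeneous equation near both ends. Let $g$ be its defect in that equation, extended by zero, and let $\xi^0=0$. Then $\cV=\cV_0$, and $\cU$ contains the given vector.
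\end{proof}

\begin{theorem}\label{thm:index}
Assume (A1) and (A2).
\begin{enumerate}
\item The EMFG has an equilibrium exactly when its data lie in $\mathcal D$. The equilibria then form an affine space of dimension $\dim\mathcal K=\iota+\operatorname{codim}\mathcal D$. In particular, the EMFG is well posed if and only if $\iota=0$ and $\mathcal K=\{0\}$.
\item Suppose that no exponent equals $1/2$. Then the index, and well-posedness if it holds, persist under small perturbations that preserve (A1). Perturbations of the running coefficients are measured in $C^2$.
\item Suppose that $k\ge1$ and all $\kappa_j\le1/2$. For Lebesgue almost all terminal weights, and for any affine terms, the initial means that admit an equilibrium lie in a proper affine subspace of $\R^n$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\det\cP_0$ and $\det\cP_T$ have opposite signs, then $k$ is odd and the EMFG is not well posed. If $L=0$, all exponents vanish and $\iota=-k$. So a well posed game can have critical times only by means of the cross term studied in \cite{BLY}.
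\end{remark}

\begin{proof}
Part 1 follows from Theorem \ref{thm:reduce} and Lemma \ref{lem:index}.

For part 2, simple zeros persist, no new zeros appear, and the exponents vary continuously. Hence $\iota$ is locally constant. Suppose that coefficients converging to the given ones admit elements $(u^\nu,\upsilon^\nu)$ of their spaces $\mathcal K$ with $\|u^\nu\|_\infty=1$. Near each critical time, $\omega$ is given by \eqref{eq:Omega} with $\beta=0$ or $\beta=\delta^{-\kappa}\omega(\delta)$. The bounds on $Z$ and $F$, and the choices of $\gamma$ and $\delta$, are uniform for large $\nu$. Thus $\upsilon^\nu$ is bounded in $L^2$, and so is $(u^\nu)'$. Along a subsequence, $u^\nu$ converges uniformly and $\upsilon^\nu$ weakly. The limit is a non-zero element of $\mathcal K$. Therefore $\mathcal K=\{0\}$ is an open condition.

For part 3, the homogeneous finite energy solutions on $(\tau_k,T]$ form a hyperplane $\{\lambda^\top u_T=0\}$, by Lemma \ref{lem:local}. Here $\lambda=(\lambda_1,\lambda_2)\ne0$ does not depend on the terminal weights. The equation $\lambda_1^\top+\lambda_2^\top\Gamma=0$ is a non-trivial polynomial condition on these weights, so it holds only on a null set. Outside that set, imposing $\eta_T=\Gamma\xi_T$ leaves a space of dimension $n-1$. By Lemma \ref{lem:local}(3), each of its elements has at most one continuation to $[0,T]$. So differences of solutions with the same $g$ span at most $n-1$ dimensions, and so do their initial means.
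\end{proof}

\section{Sharp Lower Bounds for Approximate Equilibria}\label{sec:approx}

\subsection{Growth Rate of the Energy}

Define
\[
\mathcal E(\eps):=\inf\Big\{\E\int_0^T|v_t|^2dt:\ v\text{ is an }\eps\text{-equilibrium}\Big\},\qquad
\alpha(\kappa):=\frac{1-2\kappa}{1+2\kappa}.
\]
The function $\alpha$ is a decreasing bijection from $(-1/2,1/2)$ onto $(0,\infty)$.

\begin{theorem}\label{thm:energy}
Assume (A1), (A2), and $|\kappa_j|\ne1/2$ for all $j$. Fix an initial law and affine terms for which the EMFG has no equilibrium. Then exactly one of the following holds.
\begin{enumerate}
\item For all small $\eps$ there is no $\eps$-equilibrium.
\item There are an exponent $\kappa_*\in\{\kappa_1,\dots,\kappa_k\}$ with $|\kappa_*|<1/2$ and a constant $K$ such that, for all small $\eps>0$,
\[
K^{-1}\eps^{-\alpha(\kappa_*)}\le\mathcal E(\eps)\le K\eps^{-\alpha(\kappa_*)} .
\]
\end{enumerate}
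If $\bar A=\bar B=0$, the non-existence in 1 and the lower bound in 2 also hold for the $\eps$-Nash equilibria of Problem \ref{prob:N}, with energy $N^{-1}\sum_i\E\int_0^T|v^i|^2dt$. The constants and the range of $\eps$ do not depend on $N\ge2$.
\end{theorem}

For the proof we use the adjoint system for $\psi=(\psi^1,\psi^2)$ and $\phi$:
\begin{gather}
\psi'=-M^\top\psi-C^\top\phi,\qquad\cP^\top\phi+D^\top\psi=0,\label{eq:adj}\\
\psi^2_0=0,\qquad\psi^1_T+\Gamma^\top\psi^2_T=0.\label{eq:adjbc}
\end{gather}
System \eqref{eq:adj} has the form \eqref{eq:dae}, with $(a_j,c_j,\kappa_j)$ replaced by $(c_j,-a_j,-\kappa_j)$. So Lemma \ref{lem:local} applies to it. For any absolutely continuous $u,\psi$ and any $\upsilon,\phi$,
\begin{equation}\label{eq:green}
\begin{aligned}
(\psi^\top u)'={}&\psi^\top(u'-Mu-D\upsilon)+(\psi'+M^\top\psi+C^\top\phi)^\top u\\
&-\phi^\top(\cP\upsilon+Cu)+(\cP^\top\phi+D^\top\psi)^\top\upsilon .
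\end{aligned}
\end{equation}

Let $\Lambda:=\{j:|\kappa_j|<1/2\}$. For $\Sigma\subset\Lambda$, a \emph{$\Sigma$-solution} solves \eqref{eq:dae} away from the critical times and satisfies \eqref{eq:bc}. It matches in the relaxed sense at $\tau_j$ for $j\in\Sigma$, and exactly at the other critical times. Adjoint $\Sigma$-solutions are defined in the same way from \eqref{eq:adj}--\eqref{eq:adjbc}. The next two lemmas are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:dual}
Suppose that $|\kappa_j|\ne1/2$ for all $j$. If there is no $\Sigma$-solution, then there is an adjoint $(\Lambda\setminus\Sigma)$-solution with
\begin{equation}\label{eq:pair}
(\psi^1_0)^\top\xi^0+\int_0^T\psi^\top g\,dt=1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $(u,\upsilon)$ match in the relaxed sense at a critical time $\tau$ with $|\kappa|<1/2$. For small $\delta$, it can be changed on $[\tau-\delta,\tau+\delta]$ into a pair $(u^\delta,\upsilon^\delta)$ such that, on a fixed neighbourhood of $\tau$, $u^\delta$ is absolutely continuous and
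\begin{gather*}
\|\upsilon^\delta\|_2\le K\delta^{\kappa-1/2},\\
\|\cP\upsilon^\delta+Cu^\delta\|_2+\|(u^\delta)'-Mu^\delta-D\upsilon^\delta-g\|_1+\|u^\delta-u\|_1\le K\delta^{\kappa+1/2}.
\end{gather*}
The same holds for the adjoint system, with $-\kappa$ in place of $\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
By Theorem \ref{thm:reduce}, it suffices to prove the alternative for the least value of $\|\upsilon\|_2^2$ subject to $\|r[\upsilon]\|_2^2\le\eps$.

Suppose first that there is no $\Lambda$-solution. Lemma \ref{lem:dual} gives an adjoint solution that matches exactly everywhere, so $\phi\in L^2$. Integrating \eqref{eq:green} with $u=u[\upsilon]$ gives $\int_0^T\phi^\top r[\upsilon]\,dt=1$. Thus $\|r[\upsilon]\|_2\ge1/\|\phi\|_2$ for every $\upsilon$, which is case 1.

Suppose now that a $\Lambda$-solution exists. Since there is no equilibrium, $\Lambda\ne\emptyset$. Let $\kappa_*$ be the largest of the exponents $\kappa_j$, $j\in\Lambda$, for which a $\{j\in\Lambda:\kappa_j\ge\kappa_*\}$-solution exists.

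\emph{Upper bound.} Apply Lemma \ref{lem:cut} to this solution at each relaxed time, with $\delta_j=\eps^{1/(1+2\kappa_j)}$. The resulting pair $(\hat u,\hat\upsilon)$ satisfies \eqref{eq:bc}, and its errors are at most $K\sqrt\eps$. Since $M$ is block triangular, Gr\"onwall's inequality gives $\|u[\hat\upsilon]-\hat u\|_\infty\le K\sqrt\eps$. Hence $\|r[\hat\upsilon]\|_2^2\le K\eps$. Each relaxed time contributes at most $K\eps^{-\alpha(\kappa_j)}\le K\eps^{-\alpha(\kappa_*)}$ to $\|\hat\upsilon\|_2^2$, and the rest of $[0,T]$ contributes a constant. Rescaling $\eps$ gives the upper bound.

\emph{Lower bound.} By the choice of $\kappa_*$, there is no $\{j\in\Lambda:\kappa_j>\kappa_*\}$-solution. Lemma \ref{lem:dual} gives an adjoint solution satisfying \eqref{eq:pair} which is relaxed only at the times with $-1/2<\kappa_j\le\kappa_*$. For small $\lambda>0$, apply Lemma \ref{lem:cut} at these times with $\delta_j=\lambda^{1/(1+2\kappa_j)}$. The resulting pair $(\hat\psi,\hat\phi)$ has $\|\hat\phi\|_2\le K\lambda^{-1/2}$, and its errors are at most
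\[
K\sum_j\delta_j^{1/2-\kappa_j}=K\sum_j\lambda^{\alpha(\kappa_j)/2}\le K\lambda^{\alpha(\kappa_*)/2}.
\]
Integrate \eqref{eq:green} for $(\hat\psi,\hat\phi)$ and $(u[\upsilon],\upsilon)$, and use $\|u[\upsilon]\|_\infty\le K(1+\|\upsilon\|_2)$. We obtain a constant $K_1$ such that, for all $\upsilon\in L^2$ and all small $\lambda$,
\[
1\le K_1\lambda^{-1/2}\|r[\upsilon]\|_2+K_1\lambda^{\alpha(\kappa_*)/2}\big(1+\|\upsilon\|_2\big).
\]
If $\|r[\upsilon]\|_2^2\le\eps$, take $\lambda=4K_1^2\eps$. The first term is then at most $1/2$, so $1+\|\upsilon\|_2\ge K^{-1}\eps^{-\alpha(\kappa_*)/2}$. This proves case 2.

Finally let $\bar A=\bar B=0$. The Hessian of $\mathcal J^i$ in $v^i$ is then bounded uniformly in $N$. Testing an $\eps$-Nash equilibrium against a step in the direction $-\nabla^i$ gives $\E\|\nabla^i\|_2^2\le K\eps$. Put $\upsilon:=N^{-1}\sum_i\E[v^i]$. Averaging \eqref{eq:grad} gives $r[\upsilon]=N^{-1}\sum_i\E[\nabla^i]$. By Jensen's inequality, $\|r[\upsilon]\|_2^2\le K\eps$ and $\|\upsilon\|_2^2\le N^{-1}\sum_i\E\|v^i\|_2^2$. The lower bounds above now apply.
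\end{proof}

\subsection{Every Exponent Occurs}

All our examples belong to the scalar family
\begin{equation}\label{eq:family}
dy^i=v^i\,dt+dW^i,\quad
f=\tfrac12v^2+\tfrac12\big(v-(2-\rho_t)w\big)^2+(y-z)^2+L(y-z)v,\quad\Phi=\tfrac12y^2,
\end{equation}
with $L\in\{0,1\}$. It satisfies (A1) and the convexity assumptions of \cite[Theorem 2.1]{BLY}. Here $\cP=\rho$, $\cQ=\cS=0$, $\cR=L$ and $\Gamma=1$, so a simple zero $\tau$ of $\rho$ has exponent $L/\rho'_\tau$. Since $\eta+L\xi$ is constant, \eqref{eq:dae}--\eqref{eq:bc} becomes
\begin{equation}\label{eq:scalar}
\rho\,\xi'=L\xi-(1+L)\xi_T,\qquad\xi_0=\xi^0,\qquad\xi'\in L^2 .
\end{equation}

\begin{theorem}\label{thm:one}
Let $T>0$, $\kappa\in\R$ and $\xi^0\ne0$. In \eqref{eq:family}, take $L=1$ and $\rho_t=(t-T/2)/\kappa$ if $\kappa\ne0$, and take $L=0$ and $\rho_t=t-T/2$ if $\kappa=0$.
\begin{enumerate}
\item If $\kappa>1/2$, each real number is the terminal mean of exactly one equilibrium.
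\item If $|\kappa|<1/2$, there is no equilibrium, and $\mathcal E(\eps)$ is of exact order $\eps^{-\alpha(\kappa)}$.
\item If $\kappa<-1/2$, there is $\eps_0>0$ such that the EMFG has no $\eps_0$-equilibrium and, for every $N\ge2$, the finite game has no $\eps_0$-Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}
In terms of singular values, the bound $\sigma_{\max}(R)<\sigma_{\min}(P+\bar P)/\sigma_{\max}(\bar P)$ excludes critical times. It follows from the conditions that \cite[Section 3.3]{BLY} derives by Weyl's inequalities. In \eqref{eq:family} its right side equals $2$. As $T\to0$ in Theorem \ref{thm:one}, $R=2-\rho$ tends uniformly to $2$ and the coefficients stay bounded in $C^2$. So all three failures occur arbitrarily close to this bound, on arbitrarily short horizons.
\end{remark}

\begin{proof}
The only critical time is $T/2$, with exponent $\kappa$. If $L=1$, then $\zeta:=\xi-2\xi_T$ solves $\rho\zeta'=\zeta$. So $\zeta=\beta_\pm|t-T/2|^\kappa$ on the two sides, with $\zeta_0=\xi^0-2\xi_T$ and $\zeta_T=-\xi_T$. For $\kappa>1/2$, each value of $\xi_T$ determines $\beta_\pm$ and gives a solution. This proves 1.

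For $L=1$ and $\kappa\le1/2$, finite energy forces $\beta_\pm=0$, and hence $\xi\equiv0$. For $L=0$, the condition $\xi'=-\xi_T/\rho\in L^2$ also forces $\xi\equiv0$. As $\xi^0\ne0$, there is no equilibrium in either case. If $\kappa<-1/2$, only case 1 of Theorem \ref{thm:energy} is possible, which proves 3.

If $|\kappa|<1/2$, let $\xi_t=\xi^0(1-2t/T)^\kappa$ for $t<T/2$, let $\xi_t=0$ for $t>T/2$, and let $\eta=-L\xi$. This solves the system on both sides and satisfies \eqref{eq:bc}. Since $u$ is parallel to $D$, we have $\Pi u=0$. So a $\Lambda$-solution exists, and the proof of Theorem \ref{thm:energy} gives case 2.
\end{proof}

\section{Nash Equilibria of the Finite Game}\label{sec:nash}

\subsection{Failure of Unique Existence}

A bar on $y$, $v$, $x_0$ or $W$ denotes the average over the players. The averages of $z^i$ and $w^i$ are $\bar y$ and $\bar v$. Hence, at a Nash equilibrium, $U:=N^{-1}\sum_i(y^i,p^i,\tilde p^i)$ satisfies
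\begin{equation}\label{eq:avg}
dU=(M^NU+D^N\bar v+g^N)\,dt+d\mathcal M,\qquad\cP\bar v+C^NU=0,\qquad U_T=(\bar y_T,\Gamma^N\bar y_T).
\end{equation}
Here $\mathcal M$ is a square-integrable martingale whose first $n$ components are $\int\sigma\,d\bar W$, and
\begin{gather*}
M^N=\begin{pmatrix}A+\bar A&0&0\\-\cQ&-A^\top&-h\bar A^\top\\S^\top\bar Q(I-S)&-\bar A^\top&-(A+(1-h)\bar A)^\top\end{pmatrix},\quad
D^N=\begin{pmatrix}B+\bar B\\-\cR\\\bar S^\top\cR\end{pmatrix},\quad
g^N=\begin{pmatrix}b\\-q\\-\tilde q\end{pmatrix},\\
C^N=\begin{pmatrix}\cS&B^\top&h\bar B^\top\end{pmatrix},\qquad
\Gamma^N=\begin{pmatrix}G+\bar G(I-\Theta)\\-\Theta^\top\bar G(I-\Theta)\end{pmatrix}.
\end{gather*}
Dropping $\mathcal M$ gives a system as in Section \ref{sec:index}, with $d=3n$. We call it the \emph{$N$-system}. It has the same critical times as the EMFG. Its exponents, and its indices counted from $\tau_j$ onwards, are
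\[
\kappa^N_j=\kappa_j-h\,\ell_j^\top(\bar B^\top\bar S^\top\cR)_{\tau_j}e_j,\qquad\iota^N_j:=\sum_{i=j}^k\chi(\kappa^N_i).
\]

\begin{theorem}\label{thm:nash}
Assume (A1) and (A2) with $k\ge1$. Let $\sigma_t$ be invertible for all $t$, and let $N\ge2$.
\begin{enumerate}
\item If $\iota^N_j>0$ for some $j$, the set of Nash equilibria is empty or an infinite dimensional affine space.
\item If $\iota^N_j<0$ for some $j$, the affine terms that admit a Nash equilibrium lie in a proper linear subspace.
\item If $\kappa^N_k\le1/2$, then for almost all terminal weights there is no Nash equilibrium, whatever the initial law and the affine terms.
\end{enumerate}
Consequently, the finite game is never uniquely solvable for all affine terms. For almost all terminal weights, its set of Nash equilibria is empty or infinite dimensional for every $N\ge2$, every initial law and all affine terms, including zero.
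\end{theorem}

\begin{remark}
The EMFG only needs the total index to vanish, so critical times of opposite kinds can compensate each other. In the finite game, the noise restarts the problem for the mean at every instant. The index would then have to vanish on every final interval, and $\iota^N_k=\pm1$ prevents this.
\end{remark}

\begin{proof}
Put $\tau_0:=0$ and fix $j\in\{1,\dots,k\}$. Let $V_j$ be the space of solutions of the homogeneous $N$-system on $(\tau_{j-1},T]$ that satisfy the terminal condition and match exactly at $\tau_j,\dots,\tau_k$. It is finite dimensional. For $s\in(\tau_{j-1},\tau_j)$, restriction identifies it with the corresponding space on $[s,T]$. Arrange a basis as the columns of matrices $(\mathbf U_t,\mathbf Y_t)$, and let $X_t$ be the first $n$ rows of $\mathbf U_t$. The matrix $X$ is $C^1$ on $(\tau_{j-1},\tau_j)$.

\emph{Step 1: if a Nash equilibrium exists, then $X_s$ has rank $n$ for some $s\in(\tau_{j-1},\tau_j)$.}
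Fix $s$ in this interval. Take the conditional expectation given $\cF_s$ of $(U-\E U,\bar v-\E\bar v)$, viewed as a random element of $C([s,T])\times L^2(s,T)$. By \eqref{eq:avg}, it is almost surely a solution of the homogeneous $N$-system on $[s,T]$ with the terminal condition. Hence $\bar y_s-\E\bar y_s$ lies in the range of $X_s$ almost surely.

Suppose that the rank is always less than $n$. On a subinterval where it is maximal, there is a $C^1$ unit vector $\nu_s$ with $\nu_s^\top X_s=0$. The continuous semimartingale $\nu_s^\top(\bar y_s-\E\bar y_s)$ vanishes there. But its quadratic variation is $N^{-1}\int|\sigma_s^\top\nu_s|^2ds>0$, a contradiction.

\emph{Step 2: proof of 1.}
Lemma \ref{lem:index} on $[s,T]$ gives $\dim\ker X_s\ge\iota^N_j>0$ for all $s\in(\tau_{j-1},\tau_j)$. On a subinterval $[s_0,s_1]$ of constant rank, choose a continuous unit vector $\nu_s\in\ker X_s$. Let $\beta$ be one component of $W^1$. For $\theta\in L^2(s_0,s_1)$, put
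\[
\mu_t:=\int_{s_0}^{t\wedge s_1}\theta_s\nu_s\,d\beta_s,\qquad(u_t,\upsilon_t):=(\mathbf U_t\mu_t,\mathbf Y_t\mu_t)\qquad(t\ge s_0),
\]
and put $(u,\upsilon)=0$ before $s_0$. Then $\upsilon\in L^2_\cF$. By the product rule, $du=(M^Nu+D^N\upsilon)\,dt+\mathbf U\,d\mu$, and the first $n$ components of $\mathbf U\,d\mu$ vanish. The terminal condition holds, and $\cP\upsilon+C^Nu=0$.

Now add $\upsilon$ to every player's control. Writing $u=(\xi,\eta)$, this adds $\xi$ to each $y^i$ and $z^i$, and $\eta$ to each $(p^i,\tilde p^i)$. It leaves each $\nabla^i$ unchanged. By Lemma \ref{lem:foc}, the Nash equilibria, if there are any, form an affine space that is invariant under this shift.

The linear map $\theta\mapsto\upsilon$ is injective. Indeed, if $\upsilon=0$ then $\xi=0$, and the terminal condition gives $\eta=0$ on $[s_1,T]$. The basis is linearly independent on $[s_1,T]$, so $\mu_{s_1}=0$. It\^o's isometry then gives $\theta=0$.

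\emph{Step 3: proof of 2.}
We may assume that an equilibrium exists for some affine terms, and take $s$ from Step 1. The $N$-system on $[s,T]$ is then solvable for all data of the form $(\xi^0,0)$. So its space of solvable data is $\R^n\times\mathcal Y$ for a linear space $\mathcal Y$. By Lemma \ref{lem:index}, $\mathcal Y$ has codimension at least $-\iota^N_j>0$. Taking expectations in \eqref{eq:avg} shows that $g^N|_{[s,T]}\in\mathcal Y$ whenever an equilibrium exists.

\emph{Step 4: proof of 3.}
The homogeneous finite energy solutions on $(\tau_k,T]$ form a hyperplane $\{\lambda^\top u_T=0\}$, where $\lambda=(\lambda_1,\lambda_2,\lambda_3)\ne0$ does not depend on the terminal weights. Each has a unique continuation across $\tau_k$. So $\dim V_k=n-1$ unless
\[
\lambda_1^\top+\lambda_2^\top\big(G+\bar G(I-\Theta)\big)-\lambda_3^\top\Theta^\top\bar G(I-\Theta)=0 .
\]
This polynomial is not identically zero, as one sees by testing $(G,\bar G,\Theta)=(0,0,0)$, $(I,0,0)$ and $(0,I,2I)$. Its zero set is therefore null. Outside that set, Step 1 with $j=k$ excludes any equilibrium.

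The last assertions follow because $\iota^N_k=\chi(\kappa^N_k)\ne0$, and because a countable union of null sets is null.
\end{proof}

\subsection{Two Counterexamples with a Well Posed Mean Field Game}

\begin{theorem}\label{thm:two}
In \eqref{eq:family} take $L=1$, $T=2\pi$ and $\rho_t=\pm\cos t$, with any square-integrable initial law.
\begin{enumerate}
\item For both signs, the EMFG has two critical times and is well posed. It remains so under the small perturbations of Theorem \ref{thm:index}(2).
\item If $\rho_t=-\cos t$, there is no Nash equilibrium for any $N\ge2$.
\item If $\rho_t=\cos t$, the mean field equilibrium has terminal mean $\xi^0/2$. For every probability law on $\R$ with mean $\xi^0/2$ and finite variance, there are Nash equilibria, one for each $N\ge2$, for which $\bar y_T$ converges in distribution to that law.
\end{enumerate}
\end{theorem}

\begin{proof}
The critical times are $\pi/2$ and $3\pi/2$. The exponents are $(-1,1)$ for $\rho=\cos$ and $(1,-1)$ for $\rho=-\cos$, so $\iota=0$. Put
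\[
\varphi_t:=\frac{\cos t}{1-\sin t},\qquad\text{so that}\qquad\varphi'_t=\frac1{1-\sin t}=\frac{\varphi_t}{\cos t}.
\]
This function has a pole at $\pi/2$ and a simple zero at $3\pi/2$, and $\varphi_0=\varphi_T=1$. By \eqref{eq:scalar}, on each of the three subintervals $\zeta:=\xi-2\xi_T$ is a multiple of $\varphi$ if $\rho=\cos$, and of $1/\varphi$ if $\rho=-\cos$.

If $\rho=\cos$, boundedness forces $\zeta=0$ on $[0,3\pi/2]$. Hence $\xi_T=\xi^0/2$, and $\zeta_T=-\xi_T$ determines the last piece. If $\rho=-\cos$, it forces $\zeta=0$ on $[\pi/2,T]$. Hence $\xi=0$ there, and $\zeta_0=\xi^0$ determines the first piece. In both cases $\mathcal K=\{0\}$, so Theorem \ref{thm:index} gives 1.

Since $\bar A=\bar B=0$, the first two components of the $N$-system solve the mean field system. For $\rho=-\cos$, the argument just given shows that $X=0$ on $(\pi/2,3\pi/2)$. Step 1 of the previous proof then gives 2.

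For 3, formula \eqref{eq:grad} reads
\[
\nabla^i_t=2v^i_t-(2-\cos t)w^i_t+y^i_t-z^i_t+\E\Big[y^i_T+\int_t^T\big(2(y^i-z^i)+v^i\big)ds\,\Big|\,\cF_t\Big].
\]
By Lemma \ref{lem:foc}, it suffices to make both the average of the $\nabla^i$ and their deviations from it vanish.

\emph{The deviations.} Put $\check v=v^i-\bar v$ and $\check y=y^i-\bar y$. Then $w^i-\bar v=-h\check v$ and $z^i-\bar y=-h\check y$, so the condition is
\[
\big(2+h(2-\cos t)\big)\check v_t+(1+h)\check y_t+\E\Big[\check y_T+\int_t^T\big(2(1+h)\check y+\check v\big)ds\,\Big|\,\cF_t\Big]=0,
\]
where $\check y_t=\int_0^t\check v\,ds+(x^i_0-\bar x_0+W^i_t-\bar W_t)$. This is an affine equation for $\check v\in L^2_\cF$. Pair its linear part with $\check v$, and write $Y_t=\int_0^t\check v\,ds$. The result is at least
\[
\E\Big[Y_T^2+\int_0^T\big(2\check v^2+(2+h)Y\check v+2(1+h)Y^2\big)dt\Big]\ge\E\int_0^T\check v^2dt,
\]
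because $(2+h)^2\le8(1+h)$ for $0<h\le1$. The Lax--Milgram theorem gives a unique solution $\check v^i$, linear in the input $x^i_0-\bar x_0+W^i-\bar W$. These inputs sum to zero, so $\sum_i\check v^i=0$.

\emph{The average.} We need $\bar v\in L^2_\cF$ with
\begin{equation}\label{eq:mean}
d\bar y=\bar v\,dt+d\bar W,\qquad\bar y_0=\bar x_0,\qquad(\cos t)\,\bar v_t=\bar y_t-2\E[\bar y_T\,|\,\cF_t].
\end{equation}
Choose a random variable $\Xi$ with the prescribed law that is a function of $\bar W_{5\pi/4}-\bar W_\pi$. The martingale $\mu_t:=\E[2\Xi-\xi^0\,|\,\cF_t]$ vanishes up to time $\pi$ and is constant after $5\pi/4$. Between these times $\varphi$ is bounded away from zero. Let $\varphi^-:=\varphi\mathbf 1_{[\pi,3\pi/2]}$ and $\varphi^+:=\varphi\mathbf 1_{[3\pi/2,2\pi]}$, and note that $0\le\varphi^+\le1$. Define
\begin{gather*}
H_t:=\bar x_0+\int_0^t\frac{d\bar W_s}{1-\varphi^+_s/2}+\mu_t,\qquad
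\tilde H_t:=\int_{[0,t]\cap[\pi,5\pi/4]}\frac{d\mu_s}{\varphi_s},\\
\bar y_t:=\Big(1-\frac{\varphi^+_t}2\Big)H_t-\varphi^-_t\tilde H_t,\qquad
\bar v_t:=-\varphi'_t\Big(\tfrac12H_t\mathbf 1_{\{t>3\pi/2\}}+\tilde H_t\mathbf 1_{\{\pi<t<3\pi/2\}}\Big),
\end{gather*}
with $\bar v_t=0$ for $t\le\pi$. Since $0<\varphi'\le1$ on $[\pi,2\pi]$, we have $\bar v\in L^2_\cF$. In $d\bar y$ the two terms in $d\mu$ cancel, which gives the first equation of \eqref{eq:mean}. Also $\bar y_T=H_T/2$, so
\[
\bar y_t-2\E[\bar y_T\,|\,\cF_t]=-\tfrac12\varphi^+_tH_t-\varphi^-_t\tilde H_t=(\cos t)\,\bar v_t .
\]
Thus $v^i=\bar v+\check v^i$ is a Nash equilibrium. Finally,
\[
\bar y_T-\Xi=\frac12\Big(\bar x_0-\xi^0+\int_0^T\frac{d\bar W_s}{1-\varphi^+_s/2}\Big)
\]
has second moment $O(1/N)$, which proves 3.
\end{proof}

\begin{appendices}

\section{Proofs of Statements in Section \ref{sec:form}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:foc}}

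We have $h\sum_{j\ne i}z^j=hy^i+(1-h)z^i$, and likewise for the controls. So a variation $\delta v$ of $v^i$ leaves $w^i$ unchanged and produces variations of $(y^i,z^i)$ that start at zero and satisfy
\[
\delta y'=A\,\delta y+\bar A\,\delta z+B\,\delta v,\qquad
\delta z'=h\bar A\,\delta y+(A+(1-h)\bar A)\,\delta z+h\bar B\,\delta v .
\]
The product rule for $(p^i)^\top\delta y+(\tilde p^i)^\top\delta z$ gives
\[
\E\Big[\Phi_y^\top\delta y_T+\Phi_z^\top\delta z_T+\int_0^T(f_y^\top\delta y+f_z^\top\delta z)\,dt\Big]
=\E\int_0^T(B^\top p^i+h\bar B^\top\tilde p^i)^\top\delta v\,dt .
\]
Adding $\E\int_0^Tf_v^\top\delta v\,dt$ gives \eqref{eq:grad}, and the gradient vanishes at a minimum.

The cost $\mathcal J^i$ is quadratic in $v^i$, and its Hessian does not depend on the controls. If one Nash equilibrium exists, this Hessian is non-negative. If $\bar A=\bar B=0$, then $\delta z=0$ and the Hessian is positive by (A1). In both cases every critical point is a minimum. \qed

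\subsection{Proof of Theorem \ref{thm:reduce}}

By (A1), $J^{z,w}$ is a quadratic functional whose Hessian is bounded, coercive and independent of $(z,w)$. Hence
\[
K^{-1}\E\|\nabla J^{z,w}(v)\|_2^2\le J^{z,w}(v)-\min J^{z,w}\le K\,\E\|\nabla J^{z,w}(v)\|_2^2 .
\]
The gradient is \eqref{eq:grad} with $h=0$ and with $(z,w)$ in place of $(z^i,w^i)$. Let $(z,w)$ be generated by $v$ as in Problem \ref{prob:mfg}. Then the mean state is $z$, and taking expectations shows that the mean of the gradient is $r[w]$.

The centred part of the gradient equals $\nabla J^\circ(v-w)$. Here $J^\circ$ is the functional with zero mean fields, zero affine terms and initial state $x_0-\xi^0$. Let $v^\circ$ be its unique minimizer. It has mean zero, since subtracting a non-zero mean from a control strictly decreases $J^\circ$. Therefore
\[
\E\|\nabla J^{z,w}(v)\|_2^2=\|r[w]\|_2^2+\E\|\nabla J^\circ(v-w)\|_2^2,
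\]
and the last term vanishes exactly when $v=w+v^\circ$. All three assertions follow. \qed

\section{Proofs of Statements in Section \ref{sec:approx}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:dual}}

Near a critical time, let $u$ match as a $\Sigma$-solution does, and let $\psi$ match as an adjoint $(\Lambda\setminus\Sigma)$-solution does. We claim that $\psi^\top u$ has the same limit from both sides. If $|\kappa|>1/2$, both functions are continuous. If $|\kappa|<1/2$, one matching is exact and the other is relaxed. Suppose that $u$ is the exact one; the other case is symmetric. By Lemma \ref{lem:local}, $u=u_*+O(|s|)$ with $u_*\in c^\perp$. Also $\psi=O(|s|^{-\kappa-1/2})=o(1/|s|)$, and the projection of $\psi$ onto $c^\perp$ is continuous across $\tau$. The claim follows. As $\psi$ is integrable, \eqref{eq:green} gives
\begin{equation}\label{eq:jump}
\big[\psi^\top u\big]_{\tau-\delta_0}^{\tau+\delta_0}=\int_{\tau-\delta_0}^{\tau+\delta_0}\psi^\top g\,dt .
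\end{equation}

For $g=0$, the two spaces of matching pairs are thus orthogonal under the non-degenerate pairing on $\R^{2d}$ given by the left side of \eqref{eq:jump}. If $|\kappa|>1/2$, their dimensions $d+\chi(\kappa)$ and $d+\chi(-\kappa)$ add up to $2d$. If $|\kappa|<1/2$, the exact space has dimension $d-1$. The relaxed space is defined by $d-1$ linear conditions, so it has dimension at least $d+1$. In both cases each space is the annihilator of the other.

Define $\cU,\cV\subset\mathcal X$ as in Lemma \ref{lem:index}, now with the matchings of a $\Sigma$-solution. Give $\mathcal X$ the non-degenerate pairing $\langle\psi,u\rangle:=\sum_i[\psi^\top u]_{\partial I_i}$. By \eqref{eq:green} and a dimension count, the annihilator of $\cU_0$ consists of the end values of solutions of \eqref{eq:adj} on the $I_i$. By the previous paragraph, the annihilator of $\cV_0$ is described by \eqref{eq:adjbc} and the adjoint matchings.

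If there is no $\Sigma$-solution, then $\cU\cap\cV=\emptyset$. So some $\psi$ annihilates $\cU_0+\cV_0$ and takes different values on $\cU$ and $\cV$. It defines an adjoint $(\Lambda\setminus\Sigma)$-solution. By \eqref{eq:green} and \eqref{eq:jump}, the two values are
\[
\sum_i\int_{I_i}\psi^\top g\,dt\qquad\text{and}\qquad-(\psi^1_0)^\top\xi^0-\sum_j\int_{\tau_j-\delta_0}^{\tau_j+\delta_0}\psi^\top g\,dt .
\]
Their difference is the left side of \eqref{eq:pair}, and we normalize it to $1$. \qed

\subsection{Proof of Lemma \ref{lem:cut}}

By Lemma \ref{lem:local}(4) and the relaxed matching,
\[
u(\delta)-u(-\delta)=\theta_\delta\,a+O(\delta^{\kappa+1/2})
\]
for a scalar $\theta_\delta$. We claim that $\theta_\delta=O(\delta^\kappa)$. If $\kappa\ne0$, multiply by $c^\top$ and use $\omega=O(|s|^\kappa)$. If $\kappa=0$, then $c\perp a$, so $\omega=c^\top\Pi u$ and $\omega(s)-\omega(-s)=O(s^{1/2})$. By \eqref{eq:local},
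\[
\frac d{ds}\big(u(s)-u(-s)\big)=\frac{\omega(s)-\omega(-s)}s\,a+O(s^{-1/2})=O(s^{-1/2}).
\]
This is integrable, so $\theta_\delta=O(1)$.

On $[-\delta,\delta]$, let $u^\delta$ interpolate linearly between $u(-\delta)$ and $u(\delta)$, and put
\[
\upsilon^\delta:=-\frac{\theta_\delta}{2\delta}\,e+Zu^\delta .
\]
On this interval $u^\delta=O(\delta^{\kappa-1/2})$, $c^\top u^\delta=O(\delta^\kappa)$ and $\upsilon^\delta=O(\delta^{\kappa-1})$. Outside it, $\upsilon=O(|s|^{\kappa-1})$. This gives the bounds on $\|\upsilon^\delta\|_2$ and $\|u^\delta-u\|_1$.

Since $\cP e=O(|s|)$, the definition of $Z$ gives
\[
\cP\upsilon^\delta+Cu^\delta=\frac{\cP e}{s}\Big(c^\top u^\delta-\frac{s\,\theta_\delta}{2\delta}\Big)=O(\delta^\kappa)\qquad\text{on }[-\delta,\delta].
\]
On the same interval, both $(u^\delta)'$ and $D\upsilon^\delta$ equal $\theta_\delta a/(2\delta)+O(\delta^{\kappa-1/2})$, and $Mu^\delta+g=O(\delta^{\kappa-1/2})$. Both errors vanish outside $[-\delta,\delta]$, so integration gives the remaining bounds. Only the general form of the system was used, so the proof also covers the adjoint system. \qed

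\section{Comparison with Some Existing Works}\label{app:comp}

\subsection{Singular Equations}

Equation \eqref{eq:local} has a singularity of the first kind, and Lemma \ref{lem:local} adapts the usual integral equation method for such singularities; see \cite{dHW}, and \cite{Ri} for singular differential-algebraic systems. The equation $r[\upsilon]=0$ is an integral equation of the third kind, a class studied in \cite{BW}. Its kernel jumps by $CD$ on the diagonal, and this jump produces the exponent. The special role of exponents in $(-1/2,1/2)$ is familiar from the $L^2$ index theory of regular singular operators \cite{BS}. We claim no novelty for these mechanisms. Our contribution is their appearance in the EMFG through \eqref{eq:kappa}, and the resulting theorems on exact and approximate equilibria.

\subsection{The Finite Game}

\cite{HZ} shows that a mean field boundary value problem can be solvable while the finite feedback games are not asymptotically solvable. There the cause is the finite escape time of a Riccati equation with regular coefficients. Theorem \ref{thm:two}(2) has a different cause, and it concerns open-loop equilibria for each $N$.

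The principle that noise imposes a solvability condition at every intermediate time appears in the theory of linear forward-backward equations \cite{Yo}. Steps 1 and 2 of Theorem \ref{thm:nash} are also analogous to the counting rule of \cite{BK} for rational expectations models, where too few free directions give no solution and too many give infinitely many. Here the count changes at the critical times, within a finite horizon.

Finally, \cite{La} shows that limits of approximate Nash equilibria can remain random without common noise. In Theorem \ref{thm:two}(3) the equilibria are exact, the model is linear quadratic, Problem \ref{prob:mfg} is stably well posed, and every law of finite variance with the correct mean arises as a limit.

\end{appendices}

\end{document}
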